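\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\calV}{\mathcal V}
\newcommand{\calE}{\mathcal E}

\title{Single-Crossing Implementation by Breaking Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ordered list of votes implements a graph if the edges of the graph are exactly the pairs of candidates whose relative order changes more than once along the list. Cohen, Elkind and Lakhani proved that every $m$-vertex graph can be implemented with $2m+1$ votes. We give a short direct proof of this theorem, in which voters rank points on a line by distance and the graph only tells them how to break ties. The proof uses $2m-1$ votes, and the same argument on a circle uses at most $m+1$. A separate counting argument shows that some $m$-vertex graphs require at least $(m-1)/18$ votes.
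\end{abstract}

\section{Introduction}\label{sec:intro}
The residents of a street are asked to rank the possible sites for a bus stop, and each of them wants it as close to home as possible. A pollster who walks along the street will hear the verdict on any two sites change at most once, namely, when she passes their midpoint. In other words, the list of rankings that she collects is {\em single-crossing}.

Now suppose that she is slightly careless, and visits the houses in the order $2,1,4,3,6,5,\dots$. If the midpoint of two sites is exactly at house $4$, its owner may rank them either way. If he agrees with house $3$, the pollster still records a single change of opinion on this pair; if he disagrees, she records three. Thus, one indifferent voter decides whether the pair crosses more than once.

\citet{cel} collect the pairs that cross more than once into a graph, which the election is said to {\em implement}. Their main theorem (Corollary~9 in their paper) states that every graph with $m$ vertices is implemented by some election with $2m+1$ voters. This is the source of their hardness results for recognizing nearly single-crossing elections. As we will see, the example above is almost a complete proof of their theorem.

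\smallskip
\noindent{\bf Our Contribution\ }\\
We prove that $2m-1$ voters suffice for every $m$-vertex graph (Section~\ref{sec:line}). The original proof defines an auxiliary class of {\em fully single-crossing} elections, shows how to turn such an election into an implementation, and constructs a short one by odd-even sort. To verify that construction, it traces the position of every candidate and then counts all swaps, with a parity distinction in each step. Our proof needs none of these steps. Each vote is defined directly, each pair is checked in isolation, and the underlying fact is that the midpoint of two points separates those closer to one from those closer to the other. The same profile also gives the other upper bound of Cohen et al., namely $2e+1$ voters for a graph with $e$ edges.

We then add two results on which this proof does not depend. Replacing the line by a circle lowers the bound to $m+1$ (Section~\ref{sec:circle}), and some $m$-vertex graphs need at least $(m-1)/18$ voters (Section~\ref{sec:lower}). Cohen et al.\ ask how many voters are needed in the worst case; these two results answer their question up to a constant factor.

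\smallskip
\noindent{\bf Related Work\ }\\
The closest work is that of \citet{cel}. From it we keep the idea of disturbing a single-crossing election locally, so that two consecutive voters are responsible for each edge. Their lower bound, based on the Erd\H{o}s--Szekeres theorem, is of order $\log\log m$. The implementation problem itself parallels the theorem of \citet{mcgarvey} on majority graphs, where lower bounds are also obtained by counting \citep{stearns}.

Our geometric ingredients are standard. Preferences given by distances on a line are a classic example of single-crossing preferences; see \citet{grandmont} and the survey by \citet{elp}. Grouping the pairs $\{a,b\}$ by $a+b$ modulo $m$ is the usual way to split a complete graph into matchings, and the rankings seen while walking around a regular polygon form a circular sequence in the sense of \citet{gp}.

The same problem appears under another name in the study of word representations of graphs. A list of votes implements $G$ exactly when their concatenation is a {\em permutational $1$-$11$-representation} of the complement of $G$, as defined by \citet{cheon}. \citet{hhm} proved that every graph has such a representation. We know their theorem only through its statement in \citet{dh}, so our comparisons of proofs and bounds are with Cohen et al., and we make no claim of priority over Hefty et al.

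\section{Preliminaries}\label{sec:prelim}
We write $[m]$ for $\{1,\dots,m\}$.

\smallskip
\noindent{\bf Elections\ }
A {\em vote} is a linear order on a finite set $C$ of {\em candidates}. A {\em profile} is a list of votes $V=(v_1,\dots,v_n)$, and $E=(C,V)$ is an {\em election} with $n$ voters. The order of the list is part of the data. The {\em record} of a pair of candidates $\{a,b\}$ is the word of length $n$ whose $i$-th letter is the member of the pair that $v_i$ prefers. The pair is {\em multi-crossing} if its record changes letter at least twice, i.e., has $aba$ or $bab$ as a subsequence. An election with no such pair is {\em single-crossing}.

\smallskip
\noindent{\bf Graphs\ }
Our graphs $G=(\calV,\calE)$ are finite, simple and undirected, and have at least one vertex.

\begin{definition}[\citealp{cel}]
An election with candidate set $\calV$, or its profile, {\em implements} $G=(\calV,\calE)$ if its set of multi-crossing pairs is $\calE$. If some $n$-voter election does so, $G$ is {\em $n$-implementable}.
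\end{definition}

Repeating the last vote does not affect the graph, so a graph that can be implemented with at most $n$ voters is $n$-implementable.

\section{$\boldsymbol{n}$-Implementation of Arbitrary Graphs}\label{sec:n}
We start with the main theorem, and then ask how far its bound can be lowered.

\subsection{Voters on a Line}\label{sec:line}

\begin{theorem}\label{thm:line}
Every $m$-vertex graph is $(2m-1)$-implementable, and hence $(2m+1)$-implementable.
\end{theorem}
\begin{proof}
Let the vertex set be $[m]$. For $s=2,\dots,2m$, let $r_s$ rank the candidates $c\in[m]$ in increasing order of $|c-s/2|$. For any $a<b$,
\begin{equation}\label{eq:mid}
\text{$r_s$ prefers $a$ if $s<a+b$, \ ties them if $s=a+b$, \ and prefers $b$ if $s>a+b$.}
\end{equation}
List $r_2$ first, followed by the other rankings in reversed blocks of two:
\[
r_2,\quad (r_4,r_3),\quad (r_6,r_5),\quad\dots,\quad (r_{2m},r_{2m-1}).
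\]
Each pair $a<b$ is tied only in $r_{a+b}$, which belongs to a block. Break this tie so that {\em the two rankings in the block disagree on the pair if and only if it is an edge}. These choices do not conflict, since distinct pairs with the same sum are disjoint.

By~\eqref{eq:mid}, all votes before this block prefer $a$, and all votes after it prefer $b$. If $\{a,b\}$ is not an edge, the block contributes $aa$ or $bb$ to the record, which therefore changes letter at most once. If $\{a,b\}$ is an edge, the block contributes $ba$: by~\eqref{eq:mid}, the partner of $r_{a+b}$ prefers $b$ if it is first in the block, and $a$ if it is second. As $r_2$ prefers $a$, the record contains $aba$.
\end{proof}

Table~\ref{tbl:cycle} illustrates the construction.

\begin{table}[ht]
\centering
\begin{tabular}{|c|cc|cc|cc|cc|}
\hline
$r_2$&$r_4$&$r_3$&$r_6$&$r_5$&$r_8$&$r_7$&$r_{10}$&$r_9$\\
\hline
1&2&1&3&2&4&3&5&4\\
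2&1&2&2&3&3&4&4&5\\
3&3&3&4&4&5&5&3&3\\
4&4&4&5&1&2&2&2&2\\
5&5&5&1&5&1&1&1&1\\
\hline
\end{tabular}
\caption{The profile for the cycle $1,2,3,4,5$. Each column is a vote, with the best candidate on top.}
\label{tbl:cycle}
\end{table}

For a graph with few edges, most blocks can be left out.

\begin{corollary}\label{cor:edges}
Every graph with $e$ edges is $(2e+1)$-implementable.
\end{corollary}
\begin{proof}
In the profile above, keep only $r_2$ and, for each edge $\{a,b\}$, the block containing $r_{a+b}$. Every edge retains its subsequence $aba$, and deleting votes creates no multi-crossing pairs.
\end{proof}

\subsection{Voters on a Circle}\label{sec:circle}
On a circle only the residue of $a+b$ modulo $m$ matters, which saves about half of the voters.

\begin{theorem}\label{thm:circle}
Every $m$-vertex graph is $(m+1)$-implementable. If $m$ is even and $m\ge4$, it is $m$-implementable.
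\end{theorem}
\begin{proof}
Suppose that $m\ge4$ is even. On the circle $\mathbb R/2m\mathbb Z$, put candidate $c\in[m]$ at the point $2c$. For $s\in[m]$, let $r_s$ rank the candidates by increasing distance from the point $s$. At most two points lie at any given distance from $s$, so the pairs tied in $r_s$ are disjoint.

The perpendicular bisector of two candidates $a$ and $b$ meets the circle at $t$ and $t+m$, where $t\in[m]$ and $t\equiv a+b\pmod m$. The points $1,\dots,t-1$ lie strictly on one side of it, and $t+1,\dots,m$ lie strictly on the other. Hence, after exchanging the names $a$ and $b$ if necessary, \eqref{eq:mid} holds with $t$ in place of $a+b$.

Use the profile $(r_2,r_1),(r_4,r_3),\dots,(r_m,r_{m-1})$, and break ties by the same rule as before. The record of $\{a,b\}$ again has only $a$'s before the block of $r_t$ and only $b$'s after it, and this block contributes $aa$ or $bb$ for a non-edge and $ba$ for an edge. A non-edge is thus not multi-crossing. Since $m\ge4$, there is at least one other block, so the record of an edge contains $aba$ or $bab$.

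If $m\ge3$ is odd, add an isolated vertex, implement the new graph with $m+1$ voters, and erase the added candidate. If $m\le2$, apply Theorem~\ref{thm:line}.
\end{proof}

This version also shows how our approach is related to the original one. Up to renaming the candidates, the rankings seen from the points $\frac12,\frac32,\dots,m+\frac12$ of the circle are the odd-even sort election of \citet{cel}. Our voters stand at the points in between, where the swaps take place.

\subsection{A Lower Bound}\label{sec:lower}
Comparing the $(m!)^n$ profiles with the $2^{\binom m2}$ graphs gives a lower bound of order $m/\log m$. To remove the logarithm, we stop keeping track of a pair once it has crossed twice.

\begin{theorem}\label{thm:lower}
If every $m$-vertex graph is $n$-implementable, then $n\ge(m-1)/18$.
\end{theorem}
\begin{proof}
We use the well-known fact that an acyclic orientation of a given graph is determined by its out-degrees. Indeed, some vertex has out-degree $0$, and all its edges point towards it; delete this vertex, decrease the out-degree of each of its neighbors by one, and repeat.

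Consider a profile $(v_1,\dots,v_n)$ over $[m]$, and let $v_0$ be the fixed order $1,2,\dots,m$. For $i\in[n+1]$, let $H_i$ be the graph of the pairs that are not multi-crossing in $(v_1,\dots,v_{i-1})$. Then $H_1$ is complete, $H_{i+1}\subseteq H_i$, and $H_{n+1}$ is the complement of the implemented graph. Let $d_i(v,c)$ be the number of neighbors of $c$ in $H_i$ that a vote $v$ ranks below $c$, and define $x\in\mathbb Z^{n\times m}$ by
\[
x_{i,c}=d_i(v_i,c)-d_i(v_{i-1},c).
\]

First, $x$ determines the implemented graph. Suppose that we know $H_i$ and how $v_0,\dots,v_{i-1}$ order each of its edges, as we do for $i=1$. Then $x$ gives us the numbers $d_i(v_i,c)$. They are the out-degrees of the acyclic orientation of $H_i$ induced by $v_i$, so we learn how $v_i$ orders each edge of $H_i$. This determines $H_{i+1}$, and by induction we recover $H_{n+1}$.

Second, $\|x\|_1\le6P$, where $P=\binom m2$. Indeed, $\sum_c|x_{i,c}|$ is at most twice the number of edges of $H_i$ on which $v_{i-1}$ and $v_i$ disagree. A pair is such an edge for at most three values of $i$: for $i=1$, and at the first two changes in its record.

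It remains to count. For $q=63/65$ we have
\[
\sum_{x\in\mathbb Z^{n\times m}}q^{\|x\|_1}=\Bigl(\frac{1+q}{1-q}\Bigr)^{nm}=2^{6nm}
\qquad\text{and}\qquad
q^6\ge1-\frac{12}{65}>\frac45>2^{-1/3}.
\]
Every $x$ with $\|x\|_1\le6P$ contributes at least $2^{-P/3}$ to this sum, so at most $2^{6nm+P/3}$ graphs on $[m]$ are $n$-implementable. If all $2^P$ of them are, then $6nm\ge2P/3=m(m-1)/3$, as claimed.
\end{proof}

\section{Applications}\label{sec:apps}
The profile in Theorem~\ref{thm:line} is computed by sorting $2m-1$ lists, so it can replace the original construction in the reductions of Cohen et al. We recall the argument for completeness.

\begin{corollary}[\citealp{cel}]
Given an election with a fixed order of voters and an integer $d$, it is {\rm NP}-complete to decide whether deleting at most $d$ candidates can make the election single-crossing. For each fixed $k\ge3$, it is {\rm NP}-complete to decide whether the candidates can be split into $k$ sets on each of which the election is single-crossing.
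\end{corollary}
\begin{proof}
A proposed solution to either problem can be checked pair by pair. For hardness, take an $m$-vertex graph $G$ and implement it as in Theorem~\ref{thm:line}. The election is single-crossing on a set of candidates exactly when this set is independent in $G$. Hence the first problem asks whether $G$ has an independent set of size at least $m-d$, and the second asks whether $G$ is $k$-colorable. Both questions are NP-hard \citep{gj}.
\end{proof}

\section{Conclusions}
Every graph can be implemented by voters who rank equally spaced points by distance, provided that we list the voters in reversed blocks of two and choose how they break ties. The least $n$ such that all $m$-vertex graphs are $n$-implementable lies between $(m-1)/18$ and $m+1$.

Two questions are left open by our arguments. The first is to find the right constant; we have not optimized the one in Theorem~\ref{thm:lower}. The second is to exhibit an explicit family of graphs that needs linearly many voters, since our lower bound comes from counting.

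\end{document}
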